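\documentclass[12pt,letterpaper]{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathrm{S}^1}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\Re}{\operatorname{Re}}
\allowdisplaybreaks

\title{Adaptive estimation of a function from its attenuated Radon transform when the attenuation is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a source $f$ from noisy planar SPECT data when neither its smoothness nor the attenuation $a$ is known. The attenuation is piecewise smooth and may jump across unknown disjoint curves. For almost every source we prove a global stability estimate for the pair $(a,f)$, with a H\"older exponent that tends to $1$ as the pieces and the curves become smoother. From the emission data alone we then construct an estimator of $a$ with a nearly parametric rate, and an estimator of $f(x)$ with the rate $(\log n/n)^{(\beta-1)/(2\beta+1)}$ on the Sobolev scale. This is the adaptive rate for a known constant attenuation. We show that it cannot be improved on our classes of sources even if $a$ is revealed.
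\end{abstract}

\section{Introduction}

In Single Photon Emission Computed Tomography (SPECT) one counts the photons that a tracer emits from inside the body, and tries to recover the density $f$ of the tracer. Tissue absorbs some of the photons at a rate $a$, which jumps between soft tissue, lung and bone. The mean count along an oriented line is therefore proportional to the attenuated Radon transform
\begin{equation}\label{art}
R_af(\theta,s)=\int_{x\cdot\theta=s}e^{-Da(x,\theta)}f(x)\,dx,\qquad Da(x,\theta)=\int_0^\infty a(x+t\theta^\perp)\,dt .
\end{equation}
If $a$ equals a constant $\mu$ on the unit disc, then $R_af=e^{-\mu\sqrt{1-s^2}}\,T_\mu f$, where $T_\mu$ is the exponential Radon transform. For known $a$, an inversion formula and range conditions were found by Novikov \cite{Nov1,Nov2}; see also \cite{Nat01}.

The statistical theory of tomography treats the attenuation as known. For $a=0$, minimax rates were obtained in \cite{JS,KT}, and locally adaptive estimators were built by Cavalier \cite{Cav} with the method of \cite{LMS}. Bayesian inference with a known attenuation is studied in \cite{MNP}. For known $\mu$, Abhishek \cite{Abh} found the minimax rates. Abhishek and Arya \cite{AA}, whose article is our starting point, showed that the adaptive rate for estimating $f(x)$ over Sobolev classes of smoothness $\beta>1$ is
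\[
\psi_{n,\beta}=(\log n/n)^{\frac{\beta-1}{2\beta+1}} .
\]

In practice $a$ is not constant, and it is known only if the patient has a second scan. Recovering both $a$ and $f$ from $R_af$ is the \emph{identification problem}, which goes back at least to \cite{CGLT}. Hertle \cite{Her} and Solmon \cite{Sol} showed that $T_\mu f$ determines $\mu$ exactly when $f$ is not radial. Stefanov \cite{Ste} proved local uniqueness and conditional H\"older stability near generic smooth pairs, for perturbations supported in a set that is non-trapping for a certain Hamiltonian flow. Holman and Richardson \cite{HR1,HR2} proved uniqueness for piecewise constant $a$ under geometric or non-cancellation conditions. For coefficients that are constant on known discs, Heikkil\"a et al.\ \cite{HHHJR} proved stability in a singular seminorm of the noiseless data. Scattered photons are used as additional data in \cite{CMOR}. We know of no earlier global stability estimate for the planar problem over a nonparametric class of attenuations, and of no optimal rate of estimation.

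This article gives both. Let $a$ range over a class of functions that are sufficiently smooth away from unknown disjoint smooth curves, across which they jump (Definition \ref{pw}). For almost every $f\in H^\beta$ supported in the disc we prove that
\begin{equation}\label{intro1}
\|a-a'\|_{L^1}+\|f-f'\|_{H^{-1}}\le C_f\,\|R_af-R_{a'}f'\|_{L^2}^{1-\kappa}
\end{equation}
for all $a,a'$ in the class and all $f'\in L^2$ for which the norm on the right is at most $1$. Here $\kappa\to0$ as the smoothness of the pieces and curves grows. The attenuations need not be small or close to each other, and there is no non-trapping condition. We also construct estimators, which use neither $a$ nor $\beta$, such that
\[
E\|\hat a-a\|_{L^1}\le C_f\,n^{-1/2+\kappa},\qquad E\big(f^*(x)-f(x)\big)^2\le C_f\,\psi_{n,\beta}^2 .
\]
Thus, for almost every source, \emph{not knowing the attenuation map costs nothing in the rate of convergence}. Some sources have to be excluded, since no consistent estimator exists otherwise (Remark \ref{radial}).

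We estimate $a$ by making the data satisfy the range conditions as nearly as possible. This idea is due to Natterer \cite{Nat93} and was developed in \cite{WCNG,BJ}. The main new step is Lemma \ref{small}. It shows that, for \emph{any} two different bounded attenuations, data produced by one violate the range conditions of the other in arbitrarily many independent directions, at a cost that is only polynomial in the number of directions. As in \cite{Ste}, the information comes from the two orientations of each line. We combine the lemma with a covering argument of the kind used for prevalent embeddings \cite{HK}.

The article is organized as follows. Section 2 describes the model and the classes of functions. Section 3 proves the stability estimate (Theorem \ref{stab}). Section 4 constructs the estimators, bounds their risks (Theorems \ref{att}--\ref{rate}) and proves the lower bound (Theorem \ref{lower}). Two auxiliary lemmas are proved in the appendix.

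\section{Problem set-up and definitions}

Let $B$ be the open unit disc and $Z=\Sph\times[-1,1]$. We write $\theta=(\cos\phi,\sin\phi)$ and $\theta^\perp=(-\sin\phi,\cos\phi)$, and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(Z,d\phi\,ds)$. Let $\cB(L)$ be the set of real measurable functions that vanish outside $B$ and are bounded by $L$ in modulus. For $a\in\cB(M)$ and $f\in\cB(L)$, both unknown, we observe
\begin{equation}\label{model}
Y_i=R_af(\theta_i,s_i)+\epsilon_i,\qquad i=1,\dots,n .
\end{equation}
As in \cite{AA}, the points $(\theta_i,s_i)$ are uniform on $Z$, the $\epsilon_i$ are $N(0,\sigma^2)$, and all are independent. We take $n$ even. For $\beta>1$ let $H^\beta_B$ be the space of functions in $H^\beta(\R^2)$ that vanish outside $B$, and put
\[
W(\beta,L)=\{f\in H^\beta_B\cap\cB(L):\|f\|_{H^\beta}\le L\}.
\]

\begin{definition}\label{pw}
Let $\alpha\ge5$ be an integer and $M\ge1$. The class $\cP(\alpha,M)$ consists of the functions
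\[
a=\one_B\,\big(a_+\one_{\{F>0\}}+a_-\one_{\{F<0\}}\big),
\]
where $a_+,a_-,F$ have norm at most $M$ in $C^\alpha(\R^2)$ and, with $\Gamma=\{F=0\}\cap B$,
\[
|F|+|\nabla F|\ge M^{-1}\ \text{on }B,\qquad |F|\ge M^{-1}\ \text{on }\partial B,\qquad |a_+-a_-|\ge M^{-1}\ \text{on }\Gamma .
\]
\end{definition}

The number, position and shape of the curves forming $\Gamma$ are unknown. The set $\Gamma$ may be empty, so smooth and constant attenuations are included. We use only two properties of this class. They involve a strong and a weak norm:
\[
\|b\|_\sharp=\sup_{x\in\R^2}\int_B\frac{|b(y)|}{|x-y|}\,dy,\qquad
\|b\|_*=\sup\Big\{\int b\zeta:\ \zeta\in C_c^\infty(B),\ |\nabla^2\zeta|\le1\Big\}.
\]
Note that $\|b\|_{L^1}\le\|b\|_\sharp\le C\|b\|_\infty$.

\begin{definition}
A set $\cA\subset\cB(M)$ is $\eta$-regular, where $0<\eta<1$, if for some $C$:
\begin{itemize}
\item[(A1)] for each $\rho>0$ it has a $\rho$-net in $L^2(B)$ with at most $\exp(C\rho^{-\eta})$ elements;
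\item[(A2)] $\|a-a'\|_\sharp\le C\|a-a'\|_*^{1-\eta}$ for all $a,a'\in\cA$.
\end{itemize}
\end{definition}

\begin{lemma}\label{regular}
The class $\cP(\alpha,M)$ is $(4/\alpha)$-regular.
\end{lemma}

The proof is in the appendix. It follows that a class $\bigcap_\alpha\cP(\alpha,M_\alpha)$ of piecewise $C^\infty$ functions is $\eta$-regular for every $\eta$. Next we say what ``almost every source'' means.

\begin{definition}\label{gauss}
Let $\gamma\ge3$ be an integer. A Gaussian field of order $\gamma$ is a centered Gaussian element $G$ of $C(\overline B)$ such that, for some $c>0$,
\[
\|\omega\|_{H^\gamma}^2\operatorname{Var}\Big(\int_B Gw\Big)\ge c\Big(\int_B\omega w\Big)^2\qquad\text{for all }w\in L^2(B),\ \omega\in C_c^\infty(B).
\]
We set $G=0$ outside $B$, and we write $N=2\gamma+10$.
\end{definition}

The condition says that the Cameron--Martin space of $G$ contains $H^\gamma_B$. The standard example is $G=\sum\xi_j\omega_j$, with $(\omega_j)$ an orthonormal basis of $H^\gamma_B$ and $\xi_j$ independent $N(0,1)$. If $1<\beta<\gamma-1$, this series converges in $H^\beta_B$, because the embedding is Hilbert--Schmidt. A property holds for \emph{almost every} $f\in H^\beta_B$ if, for such a $G$ and for every $f_0\in H^\beta_B$, it holds for $f_0+G$ with probability one. The set of such $f$ is prevalent in the sense of \cite{HSY}, and in particular dense.

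\begin{remark}\label{radial}
We recall the obstruction from \cite{Her,Sol}. Let $0\le f\in C_c^\infty(B)$ be radial and nonzero, and let $a=\mu\one_B$ with $\mu>0$. Then $R_af$ is a smooth even function of $s$ alone, with compact support in $(-1,1)$. Hence $R_af=R_0f'$ for a radial $f'\in C_c^\infty(B)$, and $\int f'<\int f$. So no estimator is consistent for all sources.
\end{remark}

The positive constants $C,c$ may depend on the classes, the exponents, $\sigma$ and the law of $G$. They do not depend on $n$, on $x$, or on the individual attenuations and sources.

\section{Stability for almost every source}

We start with a dual form of Novikov's identities. For a function $\Phi(x,\theta)$ put $R\Phi(\theta,s)=\int_{x\cdot\theta=s}\Phi(x,\theta)\,dx$. Let $Hg(s)=\pi^{-1}\,\mathrm{p.v.}\int g(t)(s-t)^{-1}dt$ be the Hilbert transform in $s$. Define
\[
v_a=\tfrac12(I+iH)Ra,\qquad u_a(x,\theta)=v_a(\theta,x\cdot\theta)-Da(x,\theta),\qquad
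\cK_a\Phi=\Re\big[e^{v_a}HR(e^{-u_a}\Phi)\big].
\]
For $a\in\cB(M)$ we have $|\Re v_a|\le M$ and $|\Re u_a|\le M$.

\begin{lemma}\label{nov}
Let $a,a'\in\cB(M)$, and let $\Phi$ be real, bounded and zero for $|x|\ge2$. The following hold with constants that depend only on $M$.
\begin{itemize}
\item[(a)] $\|\cK_a\Phi\|_{L^p(Z)}\le Cp\,\|R|\Phi|\|_{L^p(\Sph\times\R)}$ for $2\le p<\infty$.
\item[(b)] $\|\cK_a\Phi-\cK_{a'}\Phi\|_{L^1(Z)}\le C\|\Phi\|_\infty\|a-a'\|_2$ and $\|R_af-R_{a'}f\|_2\le C\|f\|_\infty\|a-a'\|_2$.
\item[(c)] For $f\in L^2(B)$, $\varphi\in L^\infty(B)$ and $\zeta\in C_c^\infty(2B)$,
\[
\langle R_af,\cK_a\varphi\rangle=0,\qquad \langle R_af,\cK_a(\theta\cdot\nabla\zeta)\rangle=4\pi\int f\zeta .
\]
\item[(d)] A translation of length $d\le1$ in $(x,\phi)$ changes $Da$ by at most $Cd^{1/3}$ in $L^2(2B\times\Sph)$. A translation of length $d\le1$ in $x$ changes $u_a$ by at most $Cd^{1/3}$ in $L^2(B\times\Sph)$.
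\end{itemize}
\end{lemma}

The proof is in the appendix. The first identity in (c) is the range condition, and we measure its failure by the seminorm
\[
Q_a(g)=\sup_{k\in\mathbb Z^2}\frac{|\langle g,\cK_a\mathsf e_k\rangle|}{1+|k|},\qquad \mathsf e_k(y)=\one_B(y)\big(\cos(k\cdot y)+\sin(k\cdot y)\big).
\]
By Lemma \ref{nov}, for attenuations in $\cB(M)$, bounded $f$ and $f'\in L^2(B)$,
\begin{align}
Q_{a'}(R_af)&=Q_{a'}(R_af-R_{a'}f')\le C\|R_af-R_{a'}f'\|_2,\label{Q1}\\
|Q_{a'}(R_af)-Q_{a_1'}(R_{a_1}f)|&\le C\|f\|_\infty\big(\|a-a_1\|_2+\|a'-a_1'\|_2\big).\label{Q2}
\end{align}
Expanding $\varphi\in C_c^\infty(B)$ in a Fourier series on $[-\pi,\pi]^2$ also gives
\begin{equation}\label{Q3}
|\langle g,\cK_a\varphi\rangle|\le C\,Q_a(g)\,\|\varphi\|_{H^3}.
\end{equation}

\begin{definition}
Given $\cA$ and $L$, let $\cG(\kappa,A)$ be the set of $f\in\cB(L)$ such that
\[
\|a-a'\|_\sharp\le A\,Q_{a'}(R_af)^{1-\kappa}\qquad\text{for all }a,a'\in\cA .
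\]
\end{definition}

Our first theorem shows that these sets exhaust almost all sources as $A$ and $L$ grow. Its first part needs no smoothness of the attenuations.

\begin{theorem}\label{stab}
Let $G$ be a Gaussian field of order $\gamma$, let $f_0$ be any bounded function on $B$, and let $\cA\subset\cB(M)$.
\begin{itemize}
\item[(a)] Suppose that (A1) holds with $N\eta<1$, and put $\vartheta=(1-N\eta)/(12+108N)$. With probability one, $f=f_0+G$ satisfies
\[
\|a-a'\|_*\le C_f\|R_af-R_{a'}f'\|_2^{\vartheta}\qquad\text{for all }a,a'\in\cA,\ f'\in L^2(B).
\]
\item[(b)] Suppose that $\cA$ is $\eta$-regular and $11N\eta\le\kappa<1$. Then, for every $L$,
\[
\lim_{A\to\infty}\ \sup_{f_0}\ P\big(f_0+G\in\cB(L)\setminus\cG(\kappa,A)\big)=0 .
\]
\item[(c)] If $f\in\cG(\kappa,A)$, $a,a'\in\cA$, $f'\in L^2(B)$ and $\|R_af-R_{a'}f'\|_2\le1$, then
\[
\|a-a'\|_\sharp+\|f-f'\|_{H^{-1}(\R^2)}\le C\|R_af-R_{a'}f'\|_2^{1-\kappa}.
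\]
\end{itemize}
In particular, if $\gamma>\beta+1$ and $\alpha\ge44N/\kappa$, then \eqref{intro1} holds on $\cP(\alpha,M)$ for almost every $f\in H^\beta_B$.
\end{theorem}

The proof rests on two lemmas about a single pair $a\ne a'$ in $\cB(M)$. Put $b=a-a'$, and let $q=e^{-Db}-1$ on $B\times\Sph$. Thus
\begin{equation}\label{diff}
(R_a-R_{a'})f=R\big(e^{-Da'}qf\big).
\end{equation}
The part of $q$ that is odd in $\theta$ and of low frequency is measured by
\begin{equation}\label{Delta}
\Delta=\sup\ \frac1l\,\Big|\int_{\Sph}\!\int_B q(y,\theta)\chi(y)\cos\big(l(\phi-\phi_0)\big)\,dy\,d\phi\Big| .
\end{equation}
The supremum is over odd $l\ge1$, real $\phi_0$, and $1$-Lipschitz functions $\chi$ on $\R^2$ that vanish outside $B$. We set $\Lambda=\max(1,\|q\|_2/\Delta)$.

\begin{lemma}\label{low}
We have $\|q\|_2\le C\|b\|_\sharp$, $\ \Delta\ge c\|b\|_*-C\|b\|_\sharp^2$, and $\Delta\ge c\|b\|_*^{12}$.
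\end{lemma}

\begin{proof}
We have $|Db(y,\theta)|\le R|b|(\theta,y\cdot\theta)$ and
\[
\|R|b|\|_2^2=2\iint\frac{|b(x)||b(y)|}{|x-y|}\,dx\,dy\le2\|b\|_\sharp^2 .
\]
Hence $\|q\|_2\le C\|Db\|_2\le C\|b\|_\sharp$.

Let $t=\|b\|_*\le C$, and choose $\zeta$ as in the definition of this norm with $\int b\zeta\ge t/2$. Since $\theta^\perp\cdot\nabla Db=-b$,
\begin{equation}\label{ibp}
\iint Db\;\theta^\perp\cdot\nabla\zeta\,dy\,d\phi=2\pi\int b\zeta\ge\pi t .
\end{equation}
Now $q=-Db+O(|Db|^2)$. Taking $l=1$ and $\chi=\partial_1\zeta,\partial_2\zeta$ in \eqref{Delta} gives the second claim.

For the third claim put $U(y,\phi)=|\nabla\zeta(y)|\,(q(y,\theta)-q(y,-\theta))$. The function $\theta^\perp\cdot\nabla\zeta$ is odd in $\theta$, and $|q(y,\theta)-q(y,-\theta)|\ge c|Db(y,\theta)-Db(y,-\theta)|$. So \eqref{ibp} gives $\|U\|_2\ge ct$. Regard $U$ as a function on $(\R/2\pi\mathbb Z)^3$. By Lemma \ref{nov}(d) its $L^2$ modulus of continuity is at most $Cd^{1/3}$. The part of $U$ with frequencies above $K$ therefore has norm at most $CK^{-1/3}$.

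Take $K=C_1t^{-3}$ with $C_1$ large. Then some Fourier coefficient of $U$, with frequency $(k,l)$ of size at most $K$, has modulus at least $ctK^{-3/2}$. Here $l$ is odd because $U$ is odd in $\theta$. The functions $|\nabla\zeta|\cos(k\cdot y)$ and $|\nabla\zeta|\sin(k\cdot y)$ are $CK$-Lipschitz. Hence $\Delta\ge ctK^{-7/2}\ge ct^{12}$.
\end{proof}

\begin{lemma}\label{small}
Let $f=f_0+G$ be as in Theorem \ref{stab}. There is $c>0$, depending only on $M$ and the law of $G$, such that for every $J\ge1$,
\[
P\big(Q_{a'}(R_af)\le c\,\Delta\,\Lambda^{-9N}J^{-N}\big)\le e^{-J}.
\]
\end{lemma}

\begin{proof}
We may assume that $J$ is an integer. Write $u=u_{a'}$ and $\cT(\omega,\varphi)=\langle R_a\omega,\cK_{a'}\varphi\rangle$. By the range condition and \eqref{diff},
\begin{equation}\label{T}
\cT(\omega,\varphi)=\langle(R_a-R_{a'})\omega,\cK_{a'}\varphi\rangle
=\Re\iint q\,\omega(y)\,e^{u(y,\theta)}HR(e^{-u}\varphi)(\theta,y\cdot\theta)\,dy\,d\phi .
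\end{equation}
We will evaluate $\cT$ on small bumps and obtain a matrix with a large diagonal and a small operator norm. Such a matrix has many singular values that are not too small.

\emph{Step 1: the bumps.} Choose $l,\phi_0,\chi$ for which the integral in \eqref{Delta} has modulus at least $l\Delta/2$. Since $|\chi|\le1$, the Cauchy--Schwarz inequality gives $l\le C\Lambda$. Fix $\varrho\in C_c^\infty(\frac12,1)$ with integral $1$, and let
\[
\varphi(y)=\varrho(|y|)\cos\big(l(\arg y-\phi_0)\big).
\]
By rotation and reflection symmetry, $HR\varphi(\theta,s)=m(s)\cos(l(\phi-\phi_0))$ for some function $m$. From $\|\varphi\|_{C^j}\le C_jl^j$ we get $|m|\le Cl$ and $|m'|\le Cl^2$. Since $l$ is odd, polar coordinates give
\[
|m(0)|=\frac1\pi\Big|\int_0^{2\pi}\frac{\cos l\phi}{\cos\phi}\,d\phi\Big|=2 .
\]
So $m$ has constant sign and modulus at least $1$ on $|s|\le r_0:=cl^{-2}\le1$. Fix a radial $\omega_0\in C_c^\infty(B)$ with $0\le\omega_0\le1=\omega_0(0)$, and let $\omega=\omega_0(\cdot/r_0)$. Then
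\begin{equation}\label{cl}
\int\omega(x)HR\varphi(\theta,x\cdot\theta)\,dx=c_l\cos\big(l(\phi-\phi_0)\big),\qquad |c_l|\ge cl^{-4}.
\end{equation}
Let $r=c_0\Lambda^{-15}J^{-2}$, with $c_0$ a small constant. For $|z|<1-r$ put $\omega_z=\omega((\cdot-z)/r)$ and $\varphi_z=\varphi((\cdot-z)/r)$.

\emph{Step 2: the diagonal.} Let $w_z(y,\theta)=u(y,\theta)-u(z,\theta)$. The operator $HR$ commutes with multiplication by functions of $\theta$. Therefore $e^uHR(e^{-u}\varphi_z)=HR\varphi_z+E_z$, where
\[
E_z=(e^{w_z}-1)HR\varphi_z+e^{w_z}HR\big((e^{-w_z}-1)\varphi_z\big).
\]
We have $|HR\varphi_z|\le Clr$, and $|e^{\pm w_z}-1|\le C|w_z|$ because $\Re w_z$ is bounded. Also $H$ is an isometry of $L^2(\R)$, and a line meets the disc $|y-z|<r$ in length at most $2r$. So, for fixed $\theta$,
\[
\int_{|y-z|<r}|E_z|^2dy\le Cl^2r^2\int_{|y-z|<r}|w_z|^2dy .
\]
By Lemma \ref{nov}(d), the integral of the right side over $z$ and $\phi$ is at most $Cl^2r^{14/3}$. By Cauchy--Schwarz, the contribution of $E_z$ to
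\[
I=\int_{|z|<1-r}\chi(z)\,\cT(\omega_z,\varphi_z)\,dz
\]
is at most $Cr\|q\|_2\cdot lr^{7/3}$. With $\tilde\chi=\chi\one_{\{|z|<1-r\}}$, the contribution of $HR\varphi_z$ equals
\[
r^3\iint q(y,\theta)\int\tilde\chi(y-rx)\,\omega(x)\,HR\varphi(\theta,x\cdot\theta)\,dx\,dy\,d\phi .
\]
Here $|\tilde\chi(y-rx)-\chi(y)|\le2r$. Using \eqref{cl}, we obtain
\[
|I|\ge r^3\big(cl^{-3}\Delta-Clr^{1/3}\|q\|_2\big)\ge cr^3\Lambda^{-3}\Delta
\]
if $c_0$ is small, since $l\le C\Lambda$ and $\|q\|_2\le\Lambda\Delta$.

Now average over the translates of the lattice $2r\mathbb Z^2$. For one translate, its points $z_1,\dots,z_\nu$ in $\{|z|<1-r\}$ give a matrix $T_{jk}=\cT(\omega_{z_k},\varphi_{z_j})$ with
\begin{equation}\label{trace}
\sum_j|T_{jj}|\ge cr\Lambda^{-3}\Delta .
\end{equation}
The discs $|y-z_j|<r$ are disjoint, so $\nu\le r^{-2}$.

\emph{Step 3: the singular values.} Let $\mathbf c,\mathbf d\in\R^\nu$ be unit vectors. The integral of $(\sum d_k\omega_{z_k})^2$ over any line is at most $2r$. By \eqref{diff} and Cauchy--Schwarz on each line,
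\[
\Big\|(R_a-R_{a'})\sum d_k\omega_{z_k}\Big\|_2\le Cr^{1/2}\|q\|_2 .
\]
By Lemma \ref{nov}(a), $\|\cK_{a'}\sum c_j\varphi_{z_j}\|_2\le Cr$. So \eqref{T} gives $\|T\|\le Cr^{3/2}\Lambda\Delta$.

The sum of the singular values $s_1\ge s_2\ge\cdots$ of $T$ is at least $\sum|T_{jj}|$. For small $c_0$, the quantity $J\|T\|$ is at most half of the right side of \eqref{trace}. Hence $\nu>J$ and
\[
s_J\ge c\,\nu^{-1}r\Lambda^{-3}\Delta\ge cr^3\Lambda^{-3}\Delta .
\]

\emph{Step 4: the probability.} Consider the Gaussian vector $X=(\cT(f,\varphi_{z_j}))_{j\le\nu}$. The supports of the bumps are disjoint, so $\|\sum d_k\omega_{z_k}\|_{H^\gamma}\le C(r_0r)^{1-\gamma}$. Definition \ref{gauss} then gives
\[
\operatorname{Var}(\mathbf c\cdot X)\ge c(r_0r)^{2\gamma-2}|T^{\top}\mathbf c|^2 .
\]
Since $r_0\ge c\Lambda^{-2}$, the covariance matrix of $X$ has $J$ eigenvalues that are at least $s^2$, where $s=cr^{\gamma+2}\Lambda^{-2\gamma-1}\Delta$. The corresponding coordinates of $X$ are independent. Whatever their means are, each lies in $[-s/3,s/3]$ with probability at most $1/3$. So $P(|X|\le s/3)\le e^{-J}$.

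Finally, \eqref{Q3} and $\|\varphi_z\|_{H^3}\le Cl^3r^{-2}$ give $|X|\le C\Lambda^3r^{-3}Q_{a'}(R_af)$. With probability at least $1-e^{-J}$ we therefore have
\[
Q_{a'}(R_af)>cr^{\gamma+5}\Lambda^{-2\gamma-4}\Delta=c'\Delta\,\Lambda^{-17\gamma-79}J^{-N}.
\]
Since $17\gamma+79\le9N$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{stab}]
Write $t=\|a-a'\|_*$. We first check that, for all pairs in $\cA$,
\begin{equation}\label{p}
\Delta\Lambda^{-9N}\ge ct^p,
\end{equation}
with $p=12+108N$ in case (a) and $p=1+9N\eta$ in case (b). In case (a), Lemma \ref{low} gives $\Delta\ge ct^{12}$ and $\Lambda\le Ct^{-12}$. In case (b), the same lemma and (A2) give $\Delta\ge ct-Ct^{2-2\eta}$. So $\Delta\ge ct$ for small $t$, and the bound $\Delta\ge ct^{12}$ extends this to all $t$. Also $\Lambda\le Ct^{-\eta}$. This proves \eqref{p}.

Put $p_1=p/(1-N\eta)$, so that $p+N\eta p_1=p_1$. Fix $L$ and a large $J_0$. For $j\ge1$ let
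\[
\cA_j=\{(a,a')\in\cA^2:t\ge2^{-j}\},\qquad J_j=J_02^{j\eta p_1},\qquad \tau_j=c_12^{-jp}J_j^{-N}=c_1J_0^{-N}2^{-jp_1}.
\]
If $c_1$ is small, Lemma \ref{small} gives $P(Q_{a'}(R_af)\le\tau_j)\le e^{-J_j}$ for each pair in $\cA_j$. Choose a net in $\cA_j$ of $L^2$ mesh $c_2\tau_j/L$, with $c_2$ small. By (A1), the logarithm of its cardinality can be taken at most
\[
C\tau_j^{-\eta}\le CJ_0^{N\eta}2^{j\eta p_1}\le J_j/2 .
\]
The last inequality holds for large $J_0$, because $N\eta<1$.

Outside an event of probability at most $\sum_je^{-J_j/2}$, we thus have $Q_{a'}(R_af)>\tau_j$ on the $j$th net, for every $j$. If in addition $f\in\cB(L)$, then \eqref{Q2} gives $Q_{a'}(R_af)\ge\tau_j/2$ on all of $\cA_j$. Taking for each pair the least $j$ with $t\ge2^{-j}$, we get
\begin{equation}\label{unif}
Q_{a'}(R_af)\ge cJ_0^{-N}\|a-a'\|_*^{p_1}\qquad\text{for all }a,a'\in\cA .
\end{equation}
The bound $\sum_je^{-J_j/2}$ does not depend on $f_0$ and tends to $0$ as $J_0\to\infty$.

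Part (a) follows from \eqref{unif} and \eqref{Q1}, on letting $J_0\to\infty$ and then $L\to\infty$. Part (b) follows from \eqref{unif} and (A2), since $Q_{a'}(R_af)\le CL$ and
\[
\frac{1-\eta}{p_1}=\frac{(1-\eta)(1-N\eta)}{1+9N\eta}\ge1-11N\eta\ge1-\kappa .
\]
In part (c), the bound for $a-a'$ follows from \eqref{Q1}. By Lemma \ref{nov}(a),(c), \eqref{diff} and Lemma \ref{low},
\[
\|f-f'\|_{H^{-1}}\le C\|R_{a'}(f-f')\|_2\le C\|R_af-R_{a'}f'\|_2+CL\|a-a'\|_\sharp .
\]
The last assertion of the theorem follows from (b), (c) and Lemma \ref{regular}.
\end{proof}

\section{Adaptive strategy}

Throughout this section $\cA\subset\cB(M)$ is $\eta$-regular and $\eta\le\kappa<1/6$. The estimators use $\cA$, $L$ and $\sigma$. They do not use $a$, $\beta$, $\kappa$ or $A$. As is usual with a nuisance parameter \cite{Bic}, we split the sample into halves $I_1,I_2$. For a function $K$ on $Z$ put
\[
\hat g_j(K)=\frac{8\pi}{n}\sum_{i\in I_j}K(\theta_i,s_i)Y_i ,
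\]
which is unbiased for $\langle R_af,K\rangle$. The event $\Omega_n=\{\max_i|\epsilon_i|\le\log n\}$ has probability at least $1-C/n$.

\begin{lemma}\label{bern}
Let $0<\delta\le1$, and suppose that $\|K\|_{L^p(Z)}\le C_0p\,\delta^{-2+1/p}$ for all $p\ge2$. There is $C=C(C_0,M,L,\sigma)$ such that, for $y>0$,
\[
P\Big(\Omega_n\cap\Big\{|\hat g_j(K)-\langle R_af,K\rangle|>C\sqrt{\frac{y}{n\delta^3}}+C\frac{y\log n}{n\delta^2}\Big\}\Big)\le2e^{-y}.
\]
\end{lemma}

\begin{proof}
Replace $\epsilon_i$ by $\epsilon_i\one_{\{|\epsilon_i|\le\log n\}}$. This changes nothing on $\Omega_n$, and by symmetry it does not change the mean. For integers $p\ge2$ the new summands satisfy
\[
E|KY|^p\le(Cp)^p\delta^{1-2p}(C\log n)^{p-2}\le\frac{p!}2\,C'\delta^{-3}\big(C'\delta^{-2}\log n\big)^{p-2}.
\]
This is the moment condition of Bernstein's inequality \cite[Theorem 2.10]{BLM}, which gives the claim.
\end{proof}

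Let $\cA^{(n)}\subset\cA$ be an $n^{-1/2}$-net in $L^2$ of least cardinality. We estimate the attenuation by
\[
\hat a\in\operatorname*{arg\,min}_{a'\in\cA^{(n)}}\hat Q(a'),\qquad
\hat Q(a')=\max_{|k|\le n}\frac{|\hat g_1(\cK_{a'}\mathsf e_k)|}{1+|k|}.
\]
No estimate of $f$ enters this definition. This is why the slow rate for $f$ does not affect the rate for $a$.

\begin{theorem}\label{att}
Uniformly in $a\in\cA$ and $f\in\cG(\kappa,A)$,
\[
P\big(\|\hat a-a\|_\sharp>Cn^{-1/2+3\kappa/4}\big)\le C/n,\qquad E\|\hat a-a\|_\sharp^2\le Cn^{-1+3\kappa/2}.
\]
\end{theorem}

\begin{proof}
By Lemma \ref{nov}(a), Lemma \ref{bern} applies to $\cK_{a'}\mathsf e_k$ with $\delta=1$. There are at most $(2n+1)^2\exp(Cn^{\eta/2})$ pairs $(a',k)$, so we take for $y$ a large multiple of $n^{\eta/2}$. The terms of $Q_{a'}(R_af)$ with $|k|>n$ are at most $C/n$. Hence, with probability at least $1-C/n$,
\[
\max_{a'\in\cA^{(n)}}|\hat Q(a')-Q_{a'}(R_af)|\le Cn^{-1/2+\eta/4}.
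\]
Since $Q_a(R_af)=0$, \eqref{Q2} shows that some $a'$ in the net has $Q_{a'}(R_af)\le Cn^{-1/2}$. By minimality, $Q_{\hat a}(R_af)\le Cn^{-1/2+\eta/4}$ on the above event. The first bound now follows from the definition of $\cG(\kappa,A)$, because $(\frac12-\frac\eta4)(1-\kappa)\ge\frac12-\frac{3\kappa}4$. The second follows because $\|\hat a-a\|_\sharp\le C$.
\end{proof}

We turn to the source. Fix a real radial Schwartz function $\Psi$ whose Fourier transform equals $1$ on $B$, and a cutoff $\chi_0\in C_c^\infty(2B)$ equal to $1$ on $B$. Put $\Psi_\delta=\delta^{-2}\Psi(\cdot/\delta)$ and $f_\delta=\Psi_\delta*f$. For $x\in B$ and $0<\delta\le1$ let
\[
\Phi_\delta(y,\theta)=\frac1{4\pi}\,\theta\cdot\nabla_y\big[\chi_0(y)\Psi_\delta(x-y)\big],\qquad
\bar f_\delta(x)=\hat g_2(\cK_{\hat a}\Phi_\delta).
\]
The next lemma shows that noise is amplified by $\delta^{-3/2}$, whereas an error in the attenuation is amplified only by about $\delta^{-1}$. This holds even when the jumps of $\hat a$ are misplaced.

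\begin{lemma}\label{plug}
For $a,a'\in\cB(M)$, $f\in\cB(L)$ and $p\ge2$, we have $\|\cK_{a'}\Phi_\delta\|_{L^p(Z)}\le Cp\,\delta^{-2+1/p}$ and
\[
|\langle R_af,\cK_{a'}\Phi_\delta\rangle-f_\delta(x)|\le Cp\,\delta^{-1}\log(4/\delta)\,\|a-a'\|_\sharp^{1-1/p},
\]
where $C$ depends only on $M$ and $L$.
\end{lemma}

\begin{proof}
Write $K=\cK_{a'}\Phi_\delta$ and $V=R(e^{-u_{a'}}\Phi_\delta)$. Both $|V|$ and $R|\Phi_\delta|$ are at most
\[
C\delta^{-2}\big(1+|s-x\cdot\theta|/\delta\big)^{-3},
\]
so the first claim follows from Lemma \ref{nov}(a).

Let $S_\rho=\{(\theta,s):|s-x\cdot\theta|\le\rho\}$, with $\rho\ge\delta$. The Hilbert transform of $V\one_{S_{\rho/2}}$ is at most $C/(\delta\rho)$ outside $S_\rho$. The rest of $V$ has $L^p$ norm at most $C\delta^{-1}\rho^{-1+1/p}$. Hence
\[
\|K\|_{L^p(S_{2\rho}\setminus S_\rho)}\le Cp\,\delta^{-1}\rho^{-1+1/p}.
\]
By the first claim, the same bound with $\rho=\delta$ holds on $S_\delta$.

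Put $b=a-a'$. By Lemma \ref{nov}(c), the difference to be estimated is $\langle(R_a-R_{a'})f,K\rangle$, and $|(R_a-R_{a'})f|\le CR|b|$. Moreover $R|b|\le4M$ and
\[
\int_{S_{2\rho}}R|b|=\int|b(y)|\,\big|\{\phi:|(y-x)\cdot\theta|\le2\rho\}\big|\,dy\le C\rho\|b\|_\sharp .
\]
By H\"older's inequality, each of the above regions contributes at most $Cp\,\delta^{-1}\|b\|_\sharp^{1-1/p}$. Taking $\rho=\delta,2\delta,4\delta,\dots$, we cover $Z$ by at most $C\log(4/\delta)$ of them.
\end{proof}

We select the bandwidth by Lepski's method, as in \cite{LMS,Cav,AA}. Let
\[
\mathcal D_n=\{2^{-j}:j\ge0\}\cap[n^{-1/3},1],\qquad \lambda(\delta)=D_0\sqrt{\frac{\log n}{n\delta^3}},
\]
where $D_0$ is a large constant that depends only on $M,L,\sigma$. Put
\[
\bar\delta=\max\big\{\delta\in\mathcal D_n:\ |\bar f_\delta(x)-\bar f_{\delta'}(x)|\le4\lambda(\delta')\text{ for all }\delta'\in\mathcal D_n,\ \delta'\le\delta\big\}.
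\]
The estimator $f^*(x)$ is the point of $[-L,L]$ nearest to $\bar f_{\bar\delta}(x)$. It satisfies an oracle inequality in which the attenuation does not appear. We write $\mathsf b(\delta)=\sup_{\delta'\le\delta}|f_{\delta'}(x)-f(x)|$.

\begin{theorem}\label{oracle}
For large $n$, uniformly in $x\in B$, $a\in\cA$ and $f\in\cG(\kappa,A)$,
\[
E\big(f^*(x)-f(x)\big)^2\le C\min_{\delta\in\mathcal D_n,\ \delta\le n^{-2\kappa}}\Big\{\mathsf b(\delta)^2+\frac{\log n}{n\delta^3}\Big\}.
\]
\end{theorem}

\begin{proof}
Let $K_\delta=\cK_{\hat a}\Phi_\delta$. Condition on the first half of the sample and apply Lemma \ref{bern} with $y=2\log n$. Since $n\delta\ge n^{2/3}$ on $\mathcal D_n$, the first term in that lemma dominates. So, if $D_0$ is large, with probability at least $1-C/n$,
\begin{equation}\label{e1}
|\bar f_\delta(x)-\langle R_af,K_\delta\rangle|\le\lambda(\delta)\qquad\text{for all }\delta\in\mathcal D_n .
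\end{equation}
Next use Theorem \ref{att} and Lemma \ref{plug} with $p=4/\kappa$, noting that $(\frac12-\frac{3\kappa}4)(1-\frac\kappa4)\ge\frac12-\frac{7\kappa}8$. For large $n$, with probability at least $1-C/n$, all $\delta\in\mathcal D_n$ with $\delta\le n^{-2\kappa}$ satisfy
\begin{equation}\label{e2}
|\langle R_af,K_\delta\rangle-f_\delta(x)|\le C\delta^{-1}n^{-1/2+\kappa}\le C(n\delta^3)^{-1/2}\le\lambda(\delta)/2 .
\end{equation}

Let $\delta_*$ be the largest $\delta\in\mathcal D_n$ with $\delta\le n^{-2\kappa}$ and $\mathsf b(\delta)\le\lambda(\delta)/2$. It exists for large $n$, because $\kappa<1/6$, $\mathsf b\le CL$ and $\lambda(\min\mathcal D_n)\to\infty$. When \eqref{e1} and \eqref{e2} hold, $|\bar f_\delta(x)-f(x)|\le2\lambda(\delta)$ for all grid points $\delta\le\delta_*$. It follows that $\bar\delta\ge\delta_*$, and hence
\[
|f^*(x)-f(x)|\le|\bar f_{\bar\delta}(x)-\bar f_{\delta_*}(x)|+|\bar f_{\delta_*}(x)-f(x)|\le6\lambda(\delta_*).
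\]
The error never exceeds $2L$, so the risk is at most $36\lambda(\delta_*)^2+C/n\le C\lambda(\delta_*)^2$.

Finally, let $\delta\le n^{-2\kappa}$ be a grid point. If $\delta\le\delta_*$, then $\lambda(\delta)\ge\lambda(\delta_*)$. If $\delta>\delta_*$, then $\mathsf b(\delta)\ge\mathsf b(2\delta_*)>\lambda(2\delta_*)/2\ge c\lambda(\delta_*)$. This proves the theorem.
\end{proof}

We can now read off the rate on the Sobolev scale.

\begin{theorem}\label{rate}
Let $\beta>1$ and $\kappa<1/(4\beta+2)$. For every $A$,
\[
\limsup_{n\to\infty}\ \sup_{x\in B}\ \sup_{a\in\cA}\ \sup_{f\in W(\beta,L)\cap\cG(\kappa,A)}\psi_{n,\beta}^{-2}\,E\big(f^*(x)-f(x)\big)^2<\infty .
\]
If $\cA\subset\cP(\alpha,M)$ with $\alpha\ge44(2\gamma+10)/\kappa$ for an integer $\gamma>\beta+1$, then almost every $f\in W(\beta,L)$ belongs to $\cG(\kappa,A)$ for some $A$.
\end{theorem}

\begin{proof}
For $f\in W(\beta,L)$, Cauchy--Schwarz gives $\mathsf b(\delta)\le C\int_{|\xi|\ge1/\delta}|\hat f(\xi)|\,d\xi\le C\delta^{\beta-1}$. Apply Theorem \ref{oracle} with a grid point $\delta\asymp(\log n/n)^{1/(2\beta+1)}$, which lies in $[n^{-1/3},n^{-2\kappa}]$ for large $n$. The second assertion follows from Theorem \ref{stab}(b) and Lemma \ref{regular}.
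\end{proof}

For a class $\cA=\bigcap_\alpha\cP(\alpha,M_\alpha)$, every $\kappa>0$ is allowed. One estimator $f^*$ then attains $\psi_{n,\beta}$ for all $\beta>1$, and $\hat a$ converges at the rate $n^{-1/2+\kappa}$ for all $\kappa>0$, for almost every source.

\begin{remark}
Theorems \ref{att}--\ref{rate} also hold for photon counts, that is, when $f\ge0$ and one observes a Poisson process on $Z$ of intensity $nR_af$. Split the points by a fair coin and let $\hat g_j(K)$ be $2/n$ times the sum of $K$ over the $j$th part. The $p$th cumulant of $\hat g_j(K)$ is $(2/n)^{p-1}\int_ZK^pR_af$, so the bound of Lemma \ref{bern} holds without $\Omega_n$. The proofs use only this bound and the independence of the two parts.
\end{remark}

It remains to check that restricting the sources to $\cG(\kappa,A)$ has not made a faster rate possible. The last theorem shows that improving on $\psi_{n,\beta}$ at one smoothness costs a power of $n$ at a higher smoothness, even when $a$ is known. We use the two-point argument of Brown and Low \cite{BL}; compare \cite[Theorem 4]{AA}.

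\begin{theorem}\label{lower}
Let $1<\beta<\beta'<\gamma-1$ with $\gamma$ an integer, and let $11N\eta\le\kappa$. Fix $a\in\cA$, $x\in B$ and $\tau>0$. There are $A,c>0$ such that, for large $n$, every estimator $\hat f$ (which may depend on $a$) with
\[
\sup_{f\in W(\beta',L)\cap\cG(\kappa,A)}E\big(\hat f-f(x)\big)^2\le n^{-\tau}\psi_{n,\beta}^2
\]
satisfies
\[
\sup_{f\in W(\beta,L)\cap\cG(\kappa,A)}E\big(\hat f-f(x)\big)^2\ge c\,\psi_{n,\beta}^2 .
\]
\end{theorem}

For small $\tau$, the hypothesis holds for every estimator that attains the rate $\psi_{n,\beta'}$.

\begin{proof}
Let $\delta=(\log n/n)^{1/(2\beta+1)}$ and $h_n=c_0\delta^{\beta-1}\omega_0((\cdot-x)/\delta)$, with $\omega_0$ as in Lemma \ref{small}. Then $h_n(x)=c_0\psi_{n,\beta}$, and $h_n\in W(\beta,L/2)$ if $c_0$ is small and $n$ is large.

Let $G$ be the standard field of order $\gamma$. It is a centered Gaussian element of $H^{\beta'}_B$, so $p_0=P(G\in W(\beta',L/2))>0$. Choose $A$ so that the supremum in Theorem \ref{stab}(b) is less than $p_0/3$, and use this with $f_0=0$ and $f_0=h_n$. We find a realization $f_n$ of $G$ such that
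\[
f_n\in W(\beta',L)\cap\cG(\kappa,A),\qquad f_n+h_n\in W(\beta,L)\cap\cG(\kappa,A).
\]

Let $P_0,P_1$ be the laws of the sample \eqref{model} under these two sources. The function $R_ah_n$ is bounded by $Cc_0\delta^\beta$ and is supported in a set of measure at most $C\delta$. Hence, for small $c_0$,
\[
E_0\Big(\frac{dP_1}{dP_0}\Big)^2=\Big(\frac1{4\pi}\int_Ze^{(R_ah_n)^2/\sigma^2}\Big)^n\le\exp\big(Cc_0^2n\delta^{2\beta+1}\big)\le n^{\tau/2}.
\]
By Cauchy--Schwarz and the hypothesis, $E_1|\hat f-f_n(x)|\le n^{-\tau/4}\psi_{n,\beta}$. For large $n$ it follows that $E_1|\hat f-f_n(x)-h_n(x)|\ge c_0\psi_{n,\beta}/2$, which proves the theorem.
\end{proof}

\begin{remark}
The theorems concern sources that are generic on the whole disc. They say nothing about a source that vanishes on an open part of the body. We have not optimized the smoothness $\alpha$ that is required, and we make no claim about the cost of computing $\hat a$.
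\end{remark}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{regular}]
We use the following consequences of the implicit function theorem, which are uniform over the class. The set $\Gamma$ is at distance at least $c$ from $\partial B$. In a neighborhood of fixed size of any of its points, it is a single graph over its tangent line, with bounded $C^\alpha$ norm. The tube $\Gamma_d=\{\operatorname{dist}(\cdot,\Gamma)\le d\}$ meets any disc of radius $\rho$ in area at most $C\rho\min(\rho,d)$, so that
\begin{equation}\label{tube}
\|\one_{\Gamma_d}\|_\sharp\le Cd\log(1/d)\qquad(d\le1/2).
\end{equation}
Also, $\{|F|\le\rho\}\cap B$ has area at most $C\rho$.

\emph{Proof of (A1).} If two triples $(a_+,a_-,F)$ are uniformly $\rho^2$-close on $B$, then the attenuations are $C\rho$-close in $L^2$. A ball of $C^\alpha$ has a uniform $\rho^2$-net on $B$ with at most $\exp(C\rho^{-4/\alpha})$ elements \cite{KoT}. This gives (A1).

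\emph{Proof of (A2).} Let $a,a'$ have the curves $\Gamma,\Gamma'$, and put $b=a-a'$ and $t=\|b\|_*$. Since $\|b\|_\sharp\le C$, we may assume that $t$ is positive and small.

First we locate the curves roughly. Suppose that $x\in\Gamma$ is at distance at least $r$ from $\Gamma'$, where $r$ is below a small constant. In the disc of radius $r$ about $x$, the function $a'$ is Lipschitz while $a$ jumps by at least $1/M$. So on one side of $\Gamma$ there is a disc of radius $r/4$ on which $b$ has constant sign and $|b|\ge1/(4M)$. Testing with a bump gives $t\ge cr^4$. By symmetry, either both curves are empty, in which case we put $d=0$, or their Hausdorff distance $d$ is at most $Ct^{1/4}$. Set
\[
\rho=t^{1/(\alpha+4)},\qquad\text{so that } t=\rho^{\alpha+4}\text{ and } d\le C\rho^2 .
\]

Next we bound $b$ away from the curves. Each $x\in B\setminus\Gamma_d$ is the vertex of a sector of angle $\pi/2$ and radius $\rho$ that lies in $B\setminus\Gamma_d$. Indeed, if $x$ is near $\Gamma$ or $\partial B$, we point the sector away from the nearest point of that curve. On the sector, $b$ is bounded in $C^\alpha$. Fix a smooth $\zeta_0$, compactly supported in the open unit sector, with $\int\zeta_0P=P(0)$ for all polynomials $P$ of degree less than $\alpha$. Testing $b$ against a rotated and rescaled copy of $\zeta_0$, and using Taylor's formula, gives
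\begin{equation}\label{off}
|b(x)|\le C\rho^\alpha+C\rho^{-4}t\le C\rho^\alpha\qquad(x\in B\setminus\Gamma_d).
\end{equation}

Now we improve the bound on $d$. Take coordinates $(y_1,y_2)$ centered at a point of $\Gamma$, with the $y_1$ axis tangent to $\Gamma$. The two curves are $d$-close and have bounded curvature, so their tangents at nearest points differ by $O(\sqrt d)$. In the square $|y_1|,|y_2|\le2\rho$ they are therefore graphs $y_2=h(y_1)$ and $y_2=\tilde h(y_1)$, bounded in $C^\alpha$, with $h(0)=0$ and $|h-\tilde h|\le Cd$. Let $j(y_1)$ be the upward jump of $a$ across $\Gamma$. It is bounded in $C^\alpha$, and $|j|\ge1/M$.

By \eqref{off} and Lipschitz continuity, the upper smooth pieces of $a$ and $a'$ differ by $O(\rho^\alpha+d)$ above $\min(h,\tilde h)$. The same holds for the lower pieces below $\max(h,\tilde h)$. So, in the square,
\[
b=j(y_1)\big(\one_{\{y_2>h\}}-\one_{\{y_2>\tilde h\}}\big)+O(\rho^\alpha+d).
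\]
Test this against $\rho^{-1}\zeta_1(y_1/\rho)\zeta_2(y_2/\rho)$. Here $\zeta_1\in C_c^\infty(-1,1)$ reproduces the value at $0$ of polynomials of degree less than $\alpha$, and $\zeta_2\in C_c^\infty(-2,2)$ equals $1$ on $[-1,1]$. We obtain
\[
|j(0)\tilde h(0)|\le C\rho^{-3}t+C\rho^\alpha+C\rho(\rho^\alpha+d)\le C\rho^\alpha+C\rho d .
\]
Thus each point of $\Gamma$ is within $C\rho^\alpha+C\rho d$ of $\Gamma'$. The same holds with the curves exchanged. Since $\rho$ is small, it follows that $d\le C\rho^\alpha$. By \eqref{off} and \eqref{tube},
\[
\|b\|_\sharp\le C\rho^\alpha\log(1/\rho)\le Ct^{1-4/\alpha}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{nov}]
\textbf{(a)} The exponential factors are bounded, and $H$ has norm at most $Cp$ on $L^p(\R)$ for $p\ge2$.

\textbf{(b)} The linear maps $a\mapsto v_a$ and $a\mapsto Da,u_a$ are bounded from $L^2(B)$ to $L^2(\Sph\times\R)$ and to $L^2(2B\times\Sph)$, respectively. The exponential is Lipschitz on $\{\Re z\le2M\}$. Both claims now follow from Cauchy--Schwarz and the $L^2$ bound for $H$.

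\textbf{(c)} For smooth $a$ these are Novikov's range condition and inversion formula \cite{Nov1,Nov2}. We recall the computation of \cite{Nat01} in order to fix the signs. Let $a,f\in C_c^\infty(B)$ and let $\Phi$ be smooth. Then
\[
\langle R_af,\cK_a\Phi\rangle=\frac1\pi\iint f(y)\,\Re\ \mathrm{p.v.}\!\int_{\Sph}\frac{\Phi(x,\theta)\,e^{u_a(y,\theta)-u_a(x,\theta)}}{(y-x)\cdot\theta}\,d\phi\,dx\,dy .
\]
It is proved in \cite{Nat01} that the Fourier series of $u_a(x,\cdot)$ contains only the terms $e^{il\phi}$ with $l$ positive and odd. Measure $\phi$ from the direction of $y-x$. The exponential is then $E(e^{i\phi})$, where $E$ is holomorphic in the disc and $E(0)=1$. The values $E(\pm i)$ are real, because $x\cdot\theta=y\cdot\theta$ there. Checking on powers of $e^{i\phi}$, we find
\[
\mathrm{p.v.}\!\int\frac{E}{\cos\phi}\,d\phi=-\pi i\big(E(i)-E(-i)\big),\qquad
\mathrm{p.v.}\!\int E\tan\phi\,d\phi=-\pi i\big(E(i)+E(-i)-2\big).
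\]
Both are purely imaginary, while $\int E\,d\phi=2\pi$. So the real part of the inner integral is $0$ for $\Phi=\varphi(x)$. For $\Phi=\theta\cdot\nabla\zeta$ it is $2\pi\nabla\zeta(x)\cdot(y-x)/|y-x|^2$, whose integral in $x$ is $4\pi^2\zeta(y)$. This proves both identities in the smooth case.

Any $a\in\cB(M)$ is an $L^2$ limit of functions in $C_c^\infty(B)\cap\cB(M)$, so (b) extends the identities to $a$. They extend to general $f$ and $\varphi$ by continuity in $L^2$.

\textbf{(d)} This is a simple case of velocity averaging \cite{GLPS}. For $|x|\le3$ we have $Da(x,\theta)=\int_0^4a(x+t\theta^\perp)\,dt$. This operator is the Fourier multiplier $m(\xi\cdot\theta^\perp)$, where $m(s)=\int_0^4e^{ist}dt$. Since $|m(s)|\le\min(4,2/|s|)$, we have $\int_{\Sph}|m(\xi\cdot\theta^\perp)|^2d\phi\le C/|\xi|$. A translation of length $d$ in $(x,\phi)$ changes the multiplier by at most $Cd|\xi|$. The squared $L^2(\Sph)$ norm of the change is therefore at most
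\[
C\min\big(d^2|\xi|^2,\,|\xi|^{-1}\big)\le Cd^{2/3},
\]
and Plancherel's theorem gives the first claim. For the second, the Fourier slice theorem gives, for $|w|=d$,
\[
\int_{\Sph}\!\int_\R|v_a(\theta,s+w\cdot\theta)-v_a(\theta,s)|^2ds\,d\phi\le C\int|\mathcal Fa(\xi)|^2\,\frac{\min(1,d|\xi|)^2}{|\xi|}\,d\xi\le Cd ,
\]
where $\mathcal Fa$ is the Fourier transform of $a$. Together with the first claim, this proves the bound for $u_a$.
\end{proof}

\end{document}
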